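\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Cc}{\mathcal C}

\begin{document}

\title[Prony systems with random signs]{On real low rank approximations of Prony systems with random signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let
$$F(x)=\sum_{j=1}^d a_j\delta(x-x_j)$$
be a spike train with equally spaced nodes, amplitudes of modulus between $\gamma>0$ and $1$, and independent fair signs. We ask how many moments of $F$ can be reproduced by a signal with $l=d-k$ real nodes, where $1\le k\le\varepsilon_0d$ and $\varepsilon_0$ is a small constant. A count of parameters suggests $2l$. We prove that, with probability tending to one, the answer is
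$$2l-\Theta\bigl(d/\log^2(d/k)\bigr).$$
Beyond this threshold, and up to $p=2l-1$, the moments of orders $0,\dots,p$ can be reproduced with probability $\exp(-\Theta(k\sqrt{d/(2d-p)}))$.
Goldman and Yomdin proved a lower bound of order $h^{2d-2}$ for the error of approximating a cluster of size $h$ with fewer nodes. For most sign patterns in our model, the exponent can be lowered by a quantity of order $d/\log^2d$, and by no more. The results also hold for a class of analytic deformations of the grid.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{Prony system}
\begin{equation}\label{eq.prony}
\sum_{j=1}^l\tilde a_j\tilde x_j^{\,\nu}=m_\nu,\qquad \nu=0,1,\dots,p,
\end{equation}
asks for $l$ nodes $\tilde x_j$ and amplitudes $\tilde a_j$ with prescribed moments. It underlies Gauss quadrature, Pad\'e approximation and many methods of super-resolution; see \cite{BY,GSY} and the references there. In this paper the right hand side consists of the moments $m_\nu(F)=\sum_ja_jx_j^\nu$ of a spike-train signal
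$$F(x)=\sum_{j=1}^da_j\delta(x-x_j)$$
with $d>l$ nodes. A solution of \eqref{eq.prony} is then a low rank approximation $\tilde F$ of $F$. \emph{All nodes and amplitudes, including those of $\tilde F$, are real.}

\smallskip

Following Goldman and Yomdin \cite{GY}, let $\Sigma_{d,l,p}$ be the set of $d$-node signals which share the moments $m_0,\dots,m_p$ with a signal having at most $l$ nodes. Let $p_l(F)$ be the largest $p$ for which $F\in\Sigma_{d,l,p}$, and put
$$
E_{l,p}(F)=\inf_{\tilde F}\Bigl(\sum_{\nu=0}^p|m_\nu(F)-m_\nu(\tilde F)|^2\Bigr)^{1/2},
$$
where $\tilde F$ runs over all signals with at most $l$ nodes. Write $F_h$ for the cluster obtained from $F$ by multiplying its nodes by $h\in(0,1]$.

A signal is \emph{$(\eta,\gamma)$-regular} if its nodes lie in $[-1,1]$ and are $\eta$-separated, and $\gamma\le|a_j|\le1$. For such signals, Corollary 3.2 of \cite{GY} uses the minors of the moment Hankel matrix to give
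\begin{equation}\label{eq.GY}
E_{d-1,2d-2}(F_h)\ge\theta(d,\eta,\gamma)\,h^{2d-2}.
\end{equation}
Remark 4 there points out that the power of $h$ would improve if a discrepancy could be found among the moments of lower order.

\smallskip

No such improvement holds for all regular signals. For positive amplitudes, Gauss quadrature gives $p_l(F)=2l-1$, as the count of parameters predicts. The same exponent $2d-2$ governs the worst case resolution limit of Liu and Zhang \cite{LZ}. When the signs are mixed, however, the Gauss nodes need not be real. Conditions for real solvability at $p=2l-1$ are discussed in \cite{GSY}. For general $p$, the least number of nodes is the real Waring rank of a binary form of degree $p$, if a node at infinity is allowed. Blekherman \cite{Bl}, proving a conjecture of Comon and Ottaviani \cite{CO}, showed that every rank from $\lfloor p/2\rfloor+1$ to $p$ occurs on an open set. These results do not say how large the corresponding sets of signals are. Rank probabilities have been studied for Gaussian tensors of order three \cite{BF,BER}, but we know of no earlier estimates for the following question.

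\begin{problem}\label{prob}
Fix the nodes of a regular signal and the moduli of its amplitudes. For what proportion of the sign patterns does the signal belong to $\Sigma_{d,l,p}$? How far can the exponent in \eqref{eq.GY} be lowered for most of them?
\end{problem}

We treat this problem in the following setting.

\begin{definition}\label{def.model}
A real analytic map $\chi:[0,1]\to[-1,1]$ with $\chi'>0$ is \emph{admissible} if the potential
$$U(t)=-\int_0^1\log|\chi(t)-\chi(u)|\,du$$
attains its maximum on $[0,1]$ at a single point $t_*\in(0,1)$, and $U''(t_*)<0$. Given such a map and $\gamma\in(0,1]$, a \emph{random regular signal} has the nodes $x_j=\chi(j/(d+1))$, arbitrary fixed moduli $|a_j|\in[\gamma,1]$, and independent signs, each uniform on $\{-1,1\}$.
\end{definition}

Equally spaced nodes are included: for affine $\chi$ we have $U(t)=\mathrm{const}-t\log t-(1-t)\log(1-t)$. Throughout the paper $F$ is a random regular signal, and
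$$k=d-l,\qquad \Delta=\frac d{\log^2(d/k)}.$$
Constants, including those implied by $O$, $\Theta$ and $\asymp$, depend only on $\chi$ and $\gamma$ unless we say otherwise. The positive constants $c,C$ may change from line to line. We assume $1\le k\le\varepsilon_0d$ for a sufficiently small constant $\varepsilon_0$, so that $d$ is large.

\smallskip

In Section \ref{sec.fit} we construct real fits (Theorem \ref{thm.fit}). In Section \ref{sec.lower} we prove a matching lower bound for the error (Theorem \ref{thm.lower}). Together they show that, with probability at least $1-2/d$,
$$2l-C\Delta\le p_l(F)\le2l-c\Delta,$$
and that for $2d-c\Delta\le p\le2l-1$,
$$-\log\Prob(F\in\Sigma_{d,l,p})\asymp k\sqrt{\frac d{2d-p}}.$$
In particular, the square system $p=2l-1$ has a real solution with probability $\exp(-\Theta(\sqrt{kd}))$. The consequence for clusters is Corollary \ref{cor.cluster}.

\smallskip

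The square of the logarithm has the following origin. Fits correspond to rational functions
$$\sum_j\frac{f(x_j)}{a_j(z-x_j)}$$
with only real zeros, where $f$ is a polynomial of degree less than $2d-p$ times a fixed weight of Gaussian shape. Such an $f$ can be concentrated on about $\sqrt{d/(2d-p)}$ consecutive nodes, and on no fewer. We show that a fit with $d-k$ nodes needs $k$ stretches of this length on which the signs are exceptional, and that $k$ suitable stretches suffice. They become available when the length is of order $\log(d/k)$.

\section{Exact fitting with real nodes}\label{sec.fit}

The goal of this section is the following result.

\begin{theorem}\label{thm.fit}
There are constants $\varepsilon_0,C_1>0$ with the following property. Let $F$ be a random regular signal, $1\le k\le\varepsilon_0d$ and $0\le p\le2l-1$. Then:
\begin{enumerate}[label=(\Roman*)]
\item $\Prob(F\in\Sigma_{d,l,p})\ge\exp\bigl(-C_1k\sqrt{d/(2d-p)}\bigr)$.
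\item If $2d-p\ge C_1\Delta$, then $\Prob(F\in\Sigma_{d,l,p})\ge1-e^{-\sqrt{kd}}$.
\end{enumerate}
\end{theorem}

We first restate the fitting problem in terms of weighted polynomials and establish the estimates for them which we need. Next we describe the favourable sign patterns. The fits are built in Propositions \ref{prop.runs} and \ref{prop.gauss}.

\smallskip

Put $Q(z)=\prod_{j=1}^d(z-x_j)$ and $\xi_j=1/a_j$, so that $1\le|\xi_j|\le1/\gamma$. We shall pass from the amplitudes $a_j$ to $\xi_j/Q'(x_j)^2$. This is the known duality for orthogonal polynomials on a finite set \cite{dBS,Bo}.

\begin{lemma}\label{lem.weight}
Put $x_0=\chi(0)$ and $x_{d+1}=\chi(1)$. There are constants $c_0,C_0>0$ such that, after an affine change of the variable $x$, we have $c_0\le x_{j+1}-x_j\le C_0$ for $0\le j\le d$, and there is a nonnegative function $w\in C^1(\R)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
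\item $w$ vanishes outside $(x_0,x_{d+1})$, and $w(x_j)=\kappa/Q'(x_j)^2$ for $1\le j\le d$, with $\kappa>0$ independent of $j$.
\item $w(x)+\sqrt d\,|w'(x)|\le C_0e^{-c_0x^2/d}$ on $\R$.
\item $w>0$ on $[-c_0d,c_0d]$, and $\log w$ extends holomorphically to $|z|\le c_0d$, where $|\log w(z)|\le C_0|z|^2/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=d+1$. The divided difference $\chi[t,u]$ is analytic and positive on $[0,1]^2$. Put
$$
W(t)=\left(\frac{N^N\chi'(t)}{\Gamma(Nt)\,\Gamma(N-Nt)\prod_{j=1}^d\chi[t,j/N]}\right)^2.
$$
This function has double zeros at $0$ and $1$. Since
$$|Q'(x_i)|=N^{1-d}\,\Gamma(i)\Gamma(N-i)\prod_{j\ne i}\chi[i/N,j/N],$$
the values $W(i/N)$ are proportional to $Q'(x_i)^{-2}$.

By Stirling's formula, $(2N)^{-1}\log W$ converges to
$$1-t\log t-(1-t)\log(1-t)-\int_0^1\log\chi[t,u]\,du=U(t)$$
uniformly in a complex neighbourhood of $t_*$. For $u\ge0$, both $1/\Gamma(u)$ and its derivative are $O((1+u)^2(e/u)^u)$. Hence $W+|W'|\le e^{2N(U+o(1))}$ uniformly on $[0,1]$.

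By admissibility, $W$ attains its maximum at a point $t_N\to t_*$, and $-(\log W)''\asymp N$ on a fixed real neighbourhood of $t_*$. Outside this neighbourhood, $W+|W'|\le e^{-cN}W(t_N)$. Take $x=d\,(\chi(t)-\chi(t_N))$ as the new variable, and let $w(x)=W(t)/W(t_N)$, extended by zero. The map $\chi$ is biholomorphic near $t_*$, and $\log w$ vanishes to second order at $0$. This gives (b) and (c).
\end{proof}

The sets $\Sigma_{d,l,p}$ are invariant under affine changes of $x$, and we use the new variable for the rest of this section. For a function $f$ and a real polynomial $s$, put
$$
\Cc f(z)=\sum_{j=1}^d\frac{\xi_jf(x_j)}{z-x_j},\qquad q_s=Q\cdot\Cc(ws).
$$
Thus $q_s$ is the polynomial of degree less than $d$ with
\begin{equation}\label{eq.dual}
a_jq_s(x_j)=\kappa\,s(x_j)/Q'(x_j),\qquad j=1,\dots,d.
\end{equation}
The classical criterion of Prony and Sylvester takes the following form.

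\begin{lemma}\label{lem.crit}
Suppose that $\deg s\le2d-p-k-2$, and that $q_s$ has degree $l$ and $l$ distinct real zeros. Then $F\in\Sigma_{d,l,p}$.
\end{lemma}

\begin{proof}
Let $\tilde F$ be the signal on the zeros of $q_s$ with the same moments $m_0,\dots,m_{l-1}$ as $F$. A polynomial of degree at most $p$ can be written as $q_su+v$, with $\deg u\le p-l$ and $\deg v<l$. The two signals agree on $v$, and $\tilde F$ annihilates $q_su$. By \eqref{eq.dual}, the integral of $q_su$ against $F$ is $\kappa\sum_j(su)(x_j)/Q'(x_j)$. This vanishes because $\deg(su)\le d-2$.
\end{proof}

With a degree $n\ge1$ we associate two lengths,
$$X_n=\sqrt{nd},\qquad\lambda_n=\sqrt{d/n}.$$
The next lemma says that weighted polynomials of degree $n$ are concentrated on $|x|\le CX_n$ and vary on the scale $\lambda_n$. Its proof follows the standard method for exponential weights; see \cite{NT}.

\begin{lemma}\label{lem.bern}
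Let $1\le n\le cd$, and let $f=ws$ with $\deg s\le n$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $|f|\le\mu$ at $n+1$ points of $[-X_n,X_n]$ whose mutual distances are at least $X_n/(2n)$. Then, for a constant $B_0\geq 1$,
$$|f(x)|+X_n|f'(x)|\le\mu e^{-cx^2/d}\qquad\text{for }|x|\ge B_0X_n.$$
\item $\|f'\|\le C\lambda_n^{-1}\|f\|$, both in $L^2(\R)$ and in $L^\infty(\R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=X_n$. In (a), we have $|s|\le\mu e^{C_0n}$ at the given points. Lagrange interpolation gives
$$|s(z)|\le\mu e^{C_0n}\bigl(4e(1+|z|/X)\bigr)^n,\qquad z\in\mathbb C.$$
By Cauchy's estimate, $X|s'(x)|$ obeys the same bound with $2+|x|/X$ in place of $1+|z|/X$. Now (a) follows from Lemma \ref{lem.weight}(b), since $x^2/d=n(x/X)^2$.

For (b), take $n+1$ intervals in $[-X,X]$ of length $X/(2n)$, separated by gaps of the same length. Choose in each a point where $|f|$ is least. Then (a) applies with $\mu=\|f\|_\infty$ and with $\mu=(2n/X)^{1/2}\|f\|_2$. This gives the required bounds for $f'$ on $|x|\ge B_0X$.

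On the disc $|z|\le8B_0X$ we have $|\log w|\le Cn$. So a Taylor polynomial $\tilde w$ of $w$ of degree $O(n)$ satisfies $|\tilde w-w|\le|w|/2$ on $|z|\le4B_0X$. Thus on $[-2B_0X,2B_0X]$ we have $f=uP$, where $P=\tilde ws$ is a polynomial of degree $O(n)$, $|u|\asymp1$ and $|u'|\le C/X$. Recall Bernstein's inequality
$$\|\sqrt{1-x^2}\,P'\|\le(\deg P+1)\|P\|,$$
valid in $L^2[-1,1]$ and in $L^\infty[-1,1]$. Rescaled to $[-2B_0X,2B_0X]$, it bounds the norm of $f'$ on $|x|\le B_0X$ by $C(n/X)\|f\|=C\lambda_n^{-1}\|f\|$.
\end{proof}

Conversely, concentration on the scale $\lambda_n$ is possible. Once a length $\lambda$ is fixed, we write
$$r_y(x)=1+|x-y|/\lambda.$$

\begin{lemma}\label{lem.bump}
Let $1\le n\le cd$, $\lambda=\lambda_n$ and $|y|\le X_n$. There is a real polynomial $v$ of degree at most $Cn$ such that $\varphi_y=wv$ satisfies
$$
|\varphi_y|+\lambda|\varphi_y'|\le Cr_y^{-6}\ \text{ on }\R,\qquad
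\varphi_y(x)\ge c\,r_y(x)^{-6}\ \text{ for }|x-y|\le c\sqrt d.
$$
\end{lemma}

\begin{proof}
Write $X=X_n$, let $B$ be a large constant, and put $N=\lceil B^{3/2}n\rceil$. We may assume $2BX\le c_0d$. Consider
$$\Psi(z)=e^{-2C_0(z-y)^2/d}/w(z).$$
For $z=x+i\tau$ with $|z|\le c_0d$ and $|\tau|\le X$,
$$\log|\Psi(z)|\le\frac{C_0}d\bigl(x^2-2(x-y)^2+3\tau^2\bigr)\le5C_0n.$$
This region contains the ellipse with foci $\pm BX$ and parameter $\varrho=1+1/B$. By Bernstein's theorem \cite[Theorem 8.2]{Tr}, the Chebyshev partial sum $v_0$ of degree $N$ approximates $\Psi$ on $[-BX,BX]$ within $2e^{5C_0n}\varrho^{-N}/(\varrho-1)$. For large $B$ this is less than $\min(1,1/(4C_0))$. So on this interval $|v_0|\le2e^{5C_0n}$, and $wv_0$ is within $1/4$ of $e^{-2C_0(x-y)^2/d}$.

Choose a real $\vartheta$ so that $\zeta=BX\cos(\vartheta+2i/N)$ has real part $y$. The Chebyshev polynomial $T_N$ satisfies $3\le|T_N(\zeta/BX)|\le4$. For real $x$ put
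$$f(x)=w(x)v_0(x)\,\bigl|T_N(x/BX)-T_N(\zeta/BX)\bigr|^6.$$
Then $|f|\le C$ on $[-BX,BX]$, and $f\ge c$ for $|x-y|\le c\sqrt d$. For $|x|=uBX$ with $u\ge1$, Chebyshev's bound for the growth of polynomials gives
$$|f(x)|\le Ce^{5C_0n}(2u)^{7N}e^{-c_0B^2u^2n}\le C,$$
if $B$ is large. Fix such a $B$. Lemma \ref{lem.bern}(b), applied with degree $7N$, gives $\lambda|f'|\le C$. Since $|\operatorname{Im}\zeta|\asymp\lambda$, the function $\varphi_y=\lambda^6f/|x-\zeta|^6$ has the required properties.
\end{proof}

We turn to the signs. Let $\lambda\ge A\ge2$, and let $Y$ be a finite set whose points are at least $4A\lambda$ apart. Call a node \emph{inner} if it lies within $A\lambda$ of $Y$, and \emph{outer} otherwise. The \emph{cell} of $y\in Y$ consists of the points of $[y-\lambda^2,y+\lambda^2]$ whose nearest point in $Y$ is $y$, with ties resolved to the left.

\begin{definition}
A point $y\in Y$ is \emph{favourable} if the following two conditions hold.
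\begin{enumerate}[label=(\roman*)]
\item $\xi_j>0$ at all inner nodes of its cell.
\item For every outer node $x$ of its cell, the sum of $\xi_j$ over the outer nodes from $y$ to $x$, inclusive, has modulus at most $2\gamma^{-1}(|x-y|/\lambda)^2$.
\end{enumerate}
\end{definition}

A \emph{test point} is a point $(x_j+x_{j\pm1})/2$, where $x_j$ is an outer node. Put
$$r(z)=\min_{y\in Y}r_y(z),\qquad V(z)=\sum_{x_j\ \mathrm{outer},\ |x_j-z|\le\lambda}\frac{\xi_j}{z-x_j}.$$

\begin{lemma}\label{lem.signs}
The points of $Y$ are favourable independently, each with probability at least $e^{-CA\lambda}$. If all of them are favourable, then $|V(z)|\le Cr(z)^2$ at every test point. The constants do not depend on $A$.
\end{lemma}

\begin{proof}
The cells are disjoint, which gives independence. Condition (i) prescribes at most $CA\lambda$ signs. On each side of $y$, divide the outer nodes of the cell with $2^i\lambda<|x-y|\le2^{i+1}\lambda$ into as few consecutive groups of at most $4^i$ nodes as possible. The total number of groups is at most $C\sum_{1\le2^i\le\lambda}(\lambda2^{-i}+1)\le C\lambda$.

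Expose the groups in order, moving away from $y$. By symmetry, with conditional probability at least $1/2$, the sum over a group has nonpositive product with the sum over the preceding groups. If this happens every time, the partial sums in the $i$-th range are at most $2\cdot4^i/\gamma$ in modulus, which gives (ii).

Test points are at distance at least $c_0/2$ from the nodes. If $r(z)>\lambda$, the trivial bound $|V(z)|\le C\lambda$ suffices. Otherwise $[z-\lambda,z+\lambda]$ is covered by at most two cells. By (ii), the sum of $\xi_j$ over the outer nodes in any subinterval of it is $O(r(z)^2)$. Summation by parts on each side of $z$ finishes the proof.
\end{proof}

Each favourable point allows us to remove one node, and all these removals can be made at once.

\begin{proposition}\label{prop.runs}
There are constants $A,D,n_0,C_*$ with the following property. Let $n_0\le n\le d/n_0$ and $\lambda=\lambda_n$. Suppose that $Y\subset[-X_n,X_n]$ consists of $k$ favourable points, at least $D\lambda$ apart. Then $F\in\Sigma_{d,l,p}$ whenever $2d-p\ge C_*n$.
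\end{proposition}

\begin{proof}
We choose $A$ large, then $D\geq 4A$ large, and then $n_0$ large. The constants $c,C$ in this proof do not depend on these choices. The choice of $n_0$ makes $\lambda$ large, and ensures that the lower bound of Lemma \ref{lem.bump} holds for $|x-y|\le(A+1)\lambda$.

For real $z$ define
$$
\Cc_\lambda u(z)=\sum_{|x_j-z|>\lambda}\frac{\xi_ju(x_j)}{z-x_j}+\sum_{|x_j-z|\le\lambda}\xi_j\frac{u(x_j)-u(z)}{z-x_j},
$$
where the last quotient means $-u'(z)$ if $z=x_j$. Suppose that
\begin{equation}\label{eq.class}
\sum_j\xi_ju(x_j)=0,\qquad|u|+\lambda|u'|\le Cr_y^{-4}.
\end{equation}
We claim that
\begin{equation}\label{eq.decay}
|\Cc_\lambda u(z)|\le Cr_y(z)^{-2}.
\end{equation}
The second sum is $O(r_y(z)^{-4})$. The first is $O(1)$, which suffices if $|z-y|\le2\lambda$. If $|z-y|=\rho\lambda$ with $\rho>2$, subtract from the first sum the quantity $\sum_j\xi_ju(x_j)/(z-y)=0$. The result is at most
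$$
C\rho^{-5}+\frac C\rho\sum_{|x_j-z|>\lambda}\frac{r_y(x_j)^{-3}}{|z-x_j|}
\le C\rho^{-5}+\frac C\rho\Bigl(\frac1\rho+\frac{\log\rho}{\rho^3}\Bigr)
$$
in modulus. This proves \eqref{eq.decay}.

\smallskip
\emph{Step 1: one favourable point.} Fix $y\in Y$ and put
$$
S_0=\sum_j\xi_j\varphi_y(x_j),\quad t_y=\frac1{S_0}\sum_j\xi_jx_j\varphi_y(x_j),\quad S_2=\sum_j\xi_j(x_j-t_y)^2\varphi_y(x_j).
$$
The nodes within $A\lambda$ of $y$ have $\xi_j\ge1$ and contribute $\asymp\lambda$ to $S_0$. The other nodes contribute $O(\lambda A^{-5})$. So for large $A$ we have $S_0\asymp\lambda$ and $|t_y-y|\le C\lambda\le A\lambda/2$. In the same way $S_2\asymp\lambda^3$. The functions
$$
g_y=\frac{(x-t_y)\varphi_y}{S_0},\qquad u_y=\Bigl(1-\frac{S_0}{S_2}(x-t_y)^2\Bigr)\frac{\varphi_y}{\varphi_y(t_y)}
$$
satisfy \eqref{eq.class}. By \eqref{eq.decay}, so does $\hat g_y=u_y+\Cc_\lambda u_y(t_y)\,g_y$. Moreover,
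$$
g_y(t_y)=0,\quad\Cc_\lambda g_y(t_y)=-1,\qquad\hat g_y(t_y)=1,\quad\Cc_\lambda\hat g_y(t_y)=0.
$$

\smallskip
\emph{Step 2: all the points together.} We look for $G=\sum_{y\in Y}(\alpha_yg_y+\beta_y\hat g_y)$ with
\begin{equation}\label{eq.system}
G(t_y)=0,\qquad-\Cc_\lambda G(t_y)=1,\qquad y\in Y.
\end{equation}
By \eqref{eq.class} and \eqref{eq.decay}, the matrix of this system, with its rows suitably ordered, differs from the identity by $O(D^{-2})$ as an operator on $\ell^\infty$. This bound is uniform in $k$. So there is a solution with $\alpha_y=1+O(D^{-2})$ and $\beta_y=O(D^{-2})$.

For $|x-y|\le(A+1)\lambda$ we then have $|(G-g_y)'(x)|\le CD^{-2}/\lambda$. Both $G$ and $g_y$ vanish at $t_y$, so for large $D$
\begin{equation}\label{eq.sign}
\frac{G(x)}{x-t_y}\ge\frac{cA^{-6}-CD^{-2}}\lambda>0,\qquad|x-y|\le(A+1)\lambda.
\end{equation}
Quotients at $x=t_y$ are understood by continuity.

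Let $\Pi(z)=\prod_{y\in Y}(z-t_y)$. Then $G=w\Pi s$, where $s$ is a polynomial of degree at most $Cn-k$. We have
$$
\Pi(z)\,\Cc(ws)(z)=\sum_j\xi_j(ws)(x_j)\frac{\Pi(z)-\Pi(x_j)}{z-x_j}+\Cc G(z).
$$
The sum on the right is a polynomial of degree less than $k$. By \eqref{eq.system} it equals $1$ at the $k$ points $t_y$, hence everywhere. Therefore
\begin{equation}\label{eq.q}
q_s=Q\,(1+\Cc G)/\Pi,
\end{equation}
and $q_s$ has degree exactly $d-k=l$.

\smallskip
\emph{Step 3: counting the zeros.} Let $z$ be a test point, so that $r(z)\ge A$. We have
$$\Cc G(z)=\Cc_\lambda G(z)+G(z)V(z)+G(z)V^+(z),$$
where $V^+$ is defined like $V$ but with the inner nodes. Summing \eqref{eq.class} and \eqref{eq.decay} over $Y$ gives $|G(z)|\le Cr(z)^{-3}$ and $|\Cc_\lambda G(z)|\le C/r(z)$. By Lemma \ref{lem.signs}, the first two terms are $O(1/A)$.

If $V^+(z)\ne0$, then $|z-y|\le(A+1)\lambda$ for some $y\in Y$, and all inner nodes near $y$ lie on the same side of $z$ as $y$. Thus $V^+(z)$ has the sign of $z-y$. By \eqref{eq.sign}, so has $G(z)$. The third term is therefore nonnegative, and $1+\Cc G(z)>0$ for large $A$.

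By \eqref{eq.q}, $q_s$ changes sign between the two test points adjacent to any outer node. On the inner nodes near one point $y$ we have $\xi_j>0$, and $ws=G/\Pi$ has a constant nonzero sign by \eqref{eq.sign}. So the values $q_s(x_j)=Q'(x_j)\xi_j(ws)(x_j)$ alternate there, and $q_s$ has a zero between any two consecutive such nodes. We have found $d-k$ distinct real zeros. Lemma \ref{lem.crit} applies when $2d-p\ge Cn+2$.
\end{proof}

For $p$ close to $2l-1$ we use a single, longer stretch of positive signs.

\begin{proposition}\label{prop.gauss}
For $1\le k\le\varepsilon_0d$ we have $\Prob(F\in\Sigma_{d,l,2l-1})\ge e^{-C\sqrt{kd}}$.
\end{proposition}

\begin{proof}
Let $X=X_{2k}$. Apply Lemma \ref{lem.signs} with $Y=\{0\}$, $\lambda=X$ and a large constant $A\ge B_0+2$. It suffices to construct a fit when $0$ is favourable.

Choose a real polynomial $s\ne0$ of degree at most $k-1$ with
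$$\sum_j\xi_j(ws)(x_j)\,x_j^\nu=0,\qquad 0\le\nu\le k-2.$$
Then $\deg q_s\le l$. Also $s\,\Cc(ws)=\Cc\varphi$, where $\varphi=ws^2\ge0$.

Put $S=\sum_{|x_j|\le X}\varphi(x_j)$. This is positive, since $[-X,X]$ contains more than $k$ nodes. Each of the intervals in the proof of Lemma \ref{lem.bern}(b), with $n=2k$, contains at least $cX/k$ nodes, and hence a node where $\varphi\le CkS/X$. By Lemma \ref{lem.bern}(a),
\begin{equation}\label{eq.tail}
\varphi(x)+X|\varphi'(x)|\le\frac{CS}X\Bigl(\frac X{|x|}\Bigr)^5,\qquad|x|\ge B_0X.
\end{equation}

Let $z$ be a test point, with $|z|=\rho X$ and $\rho\ge A-1$. The terms of $\Cc\varphi(z)$ coming from inner nodes all have the sign of $z$ or vanish, and their sum has modulus at least $S/(2\rho X)$. By \eqref{eq.tail}, the outer nodes within $X$ of $z$ contribute
$$\varphi(z)V(z)+O(S\rho^{-5}/X)=O(S\rho^{-3}/X).$$
The outer nodes with $X<|x_j-z|<|z|/2$ contribute $O(S\rho^{-4}/X)$, and the remaining ones contribute $O(SA^{-4}/(\rho X))$. So for large $A$, the value $\Cc\varphi(z)$ has the sign of $z$.

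Let $Z$ be the product of the factors $z-x_j$ over the inner nodes at which $s$ vanishes. Then $P=(Q/Z)\,\Cc\varphi$ is a polynomial of degree at most $d-1-\deg Z$. It changes sign around each outer node, and its values alternate on the remaining inner nodes. Hence it has exactly this degree, and all its zeros are real and simple. Since $P=(s/Z)\,q_s$, the polynomial $q_s$ has degree $l$ and simple real zeros. Now apply Lemma \ref{lem.crit} with $p=2l-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.fit}]
Fix the constants of Proposition \ref{prop.runs}.

For (I), let $n=\lfloor(2d-p)/\max(C_*,2n_0)\rfloor$, so that $n\le d/n_0$. If $n\ge\max(n_0,Dk)$, take
$$Y=\{D\lambda_n,2D\lambda_n,\dots,kD\lambda_n\}\subset[-X_n,X_n].$$
All these points are favourable with probability at least $e^{-Ck\lambda_n}$, and Proposition \ref{prop.runs} applies. Otherwise $2d-p\le Ck$. Then (I) follows from Proposition \ref{prop.gauss}, because $\Sigma_{d,l,p}\supset\Sigma_{d,l,2l-1}$.

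For (II), let $n=\lceil C'\Delta\rceil$ and $\lambda=\lambda_n$. Choose the constant $C'$ so large that the probability in Lemma \ref{lem.signs} is at least $(k/d)^{1/4}$. If $\varepsilon_0$ is small, then $n_0\le n\le d/n_0$ and $3\lambda\ge D$. The set $3\lambda^2\Z\cap[-X_n,X_n]$ has at least $d/(3\lambda^3)$ points. Their cells are the full intervals $[y-\lambda^2,y+\lambda^2]$, and so do not change when we pass to a subset. The expected number of favourable points is at least
$$\frac d{3\lambda^3}\Bigl(\frac kd\Bigr)^{1/4}\ge8\sqrt{kd},$$
again for small $\varepsilon_0$. By Chernoff's bound, at least $k$ points are favourable with probability at least $1-e^{-\sqrt{kd}}$. We apply Proposition \ref{prop.runs} to $k$ of them.
\end{proof}

\section{Lower bounds}\label{sec.lower}

We now show that Theorem \ref{thm.fit} is sharp up to constants, even if approximate fits are allowed. The error $E_{l,p}$ always refers to the original variable, in which the nodes lie in $[-1,1]$.

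\begin{theorem}\label{thm.lower}
There are constants $\varepsilon_0,c_1,c_2,C_2>0$ with the following property. Let $F$ be a random regular signal, $1\le k\le\varepsilon_0d$ and $2d-c_1\Delta\le p\le2l-1$. Then
$$
\Prob\bigl(E_{l,p}(F)\le e^{-C_2d}\bigr)\le\exp\Bigl(-c_2k\sqrt{\frac d{2d-p}}\Bigr)\le\Bigl(\frac kd\Bigr)^k.
$$
\end{theorem}

The main point is that $\Cc f$ has a nonreal zero whenever $f$ varies slowly and avoids the stretches with exceptional signs. To state this, we use the variable of Lemma \ref{lem.weight}. Extend $x_0,\dots,x_{d+1}$ to a sequence $(x_j)_{j\in\Z}$ with gaps in $[c_0,C_0]$. At the \emph{auxiliary} nodes, those with $j\notin\{1,\dots,d\}$, let $\xi_j$ be further independent fair signs.

\begin{lemma}\label{lem.obstruction}
There are constants $T\ge C_0$ and $\theta,c>0$ with the following property. For an integer $L\ge1$, divide $\R$ into windows, each made of $L$ consecutive blocks $I_b=[bT-T/2,\,bT+T/2)$. One can classify each window as typical or atypical, according to the signs in it, so that:
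\begin{enumerate}[label=(\alph*)]
\item Each window is atypical with probability at most $2e^{-cL}$.
\item Let $f\in C^1(\R)$ be real, not identically zero, and supported in $[x_0,x_{d+1}]$. If $LT\|f'\|_2\le\theta\|f\|_2$ and $f$ has a zero in every atypical window, then $\Cc f$ has a nonreal zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a real continuous function $\psi\not\equiv0$, supported in $[-1,1]$ and with $|\psi|\le1/C_0$, such that
$$\Phi(\zeta)=\int\frac{\psi(t)}{\zeta-t}\,dt$$
vanishes at $\zeta=i$. This imposes only two real linear conditions. Since $\Phi\not\equiv0$, there are $\beta>0$ and a circle $\Lambda$ about $i$, of radius less than $1/2$, on which $|\Phi|\ge3\beta$. For a constant $K\geq 1$ and $T\ge8K$, put
$$R_b(\zeta)=\sum_{x_j\in I_b}\frac{\xi_j}{bT+K\zeta-x_j}.$$
Call the block $I_b$ \emph{good} if $|R_b-\Phi|\le2\beta$ on $\Lambda$.

\smallskip
\emph{Step 1: good blocks are frequent.} Let
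$$\psi_j=\int_{x_{j-1}}^{x_j}\psi\Bigl(\frac{x-bT}K\Bigr)dx,$$
so that $|\psi_j|\le1\le|\xi_j|$. Go through the nodes with $|x_j-bT|\le K$ from left to right. Choose each sign opposite to that of the preceding sum of the differences $\xi_j-\psi_j$, arbitrarily if that sum is zero. All these sums then stay at most $2/\gamma$ in modulus. By summation by parts, for this sign pattern these nodes contribute $\Phi+O(1/K)$ to $R_b$ on $\Lambda$.

The other nodes of the block contribute an independent random holomorphic function. Its second moment is at most $C/K$ at each point of $|\zeta-i|\le3/4$. By subharmonicity, its maximum modulus on $\Lambda$ also has second moment at most $C/K$. So for a large fixed $K$, every block is good with probability at least $\rho=2^{-CK}$, independently of the value of $T$.

\smallskip
\emph{Step 2: typical windows.} Let $T\sigma_b$ be the largest modulus of a partial sum of the $\xi_j$ in $I_b$, taken from the left. Then $\sigma_b\le C$, and Doob's inequality gives $\mathbb E\sigma_b^2\le C/T$. Call a window \emph{typical} if it contains at least $\rho L/2$ good blocks and the sum of $\sigma_b^2$ over its blocks is at most $L/\sqrt T$. For any large fixed $T$, Hoeffding's inequality gives (a).

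\smallskip
\emph{Step 3: comparison with the local sums.} The constants $C$ in this step do not depend on $T$, $L$ or $\theta$. Let $f$ be as in (b). For a window $J$, let $f_J$ be a value of $f$ of least modulus on its closure, and let $\omega_J$ be the oscillation of $f$ there. Thus $f_J=0$ on atypical windows. We have
$$
\sum_J\omega_J^2\le LT\|f'\|_2^2\le\frac{\theta^2}{LT}\|f\|_2^2\le2\theta^2\sum_J(f_J^2+\omega_J^2).
$$
For $\theta\le1/2$ it follows that
\begin{equation}\label{eq.osc}
\sum_J\omega_J^2\le4\theta^2\sum_Jf_J^2,\qquad\sum_Jf_J^2>0.
\end{equation}

Let $J(b)$ be the window containing $I_b$, and put
$$e_b=\max_{\zeta\in\Lambda}\bigl|\Cc f(bT+K\zeta)-f_{J(b)}R_b(\zeta)\bigr|.$$
Since $f$ vanishes at the auxiliary nodes, we may include them in $\Cc f$. The nodes of $I_b$ contribute at most $CT\omega_{J(b)}$ to $e_b$.

Let $T\tau_b$ be the largest modulus of a partial sum of $\xi_jf(x_j)$ in $I_b$, and let $Tv_b$ be the full sum. Then
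$$|v_b|\le\tau_b\le|f_{J(b)}|\sigma_b+C\omega_{J(b)}.$$
For $b'\ne b$ and $\zeta\in\Lambda$, the function
$$x\mapsto\frac1{bT+K\zeta-x}-\frac1{(b-b')T}$$
has supremum and total variation at most $C/(T(b-b')^2)$ on $I_{b'}$. By summation by parts, the block $I_{b'}$ contributes
$$\frac{v_{b'}}{b-b'}+O\Bigl(\frac{\tau_{b'}}{(b-b')^2}\Bigr)$$
to $\Cc f(bT+K\zeta)$. Convolution with $(1/b)_{b\ne0}$ is bounded on $\ell^2(\Z)$ by Hilbert's inequality, and so is convolution with $(1/b^2)_{b\neq 0}$. Using \eqref{eq.osc} and the definition of a typical window, we obtain
\begin{equation}\label{eq.errors}
\sum_be_b^2\le C\sum_b\bigl(f_{J(b)}^2\sigma_b^2+T^2\omega_{J(b)}^2\bigr)\le CL\bigl(T^{-1/2}+T^2\theta^2\bigr)\sum_Jf_J^2.
\end{equation}

Suppose that $\Cc f$ has no nonreal zeros. Then $e_b\ge\beta|f_{J(b)}|$ for every good block, since otherwise Rouch\'e's theorem, applied with $f_{J(b)}\Phi$, gives a zero inside $bT+K\Lambda$. Hence
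$$\sum_be_b^2\ge\tfrac12\beta^2\rho L\sum_Jf_J^2.$$
This contradicts \eqref{eq.errors} if we choose first $T$ large and then $\theta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
Put $n=2d-p$ and $\lambda=\lambda_n$, so that $\lambda\ge c_1^{-1/2}\log(d/k)$. Let $C_3$ be the constant of Lemma \ref{lem.bern}(b), and take
$$L=\lfloor\theta\lambda/(2C_3T)\rfloor.$$
For small $c_1$ we have $L\ge c\lambda$. At most $d$ windows contain no auxiliary node. The probability that $k$ or more of these are atypical is at most
$$\binom dk(2e^{-cL})^k\le\Bigl(\frac{2ed}k\,e^{-c\lambda}\Bigr)^k\le e^{-c_2k\lambda}\le\Bigl(\frac kd\Bigr)^k,$$
if $c_1$ is small enough. Assume that at most $k-1$ of them are atypical, and mark one node of $F$ in each of those. We show that then $E_{l,p}(F)>e^{-C_2d}$.

\smallskip

We first work in the original variable. Suppose that a signal $\tilde F$ with at most $l$ nodes has moment error $\epsilon\le2e^{-C_2d}$. Let $q$ be the real polynomial whose zeros are the nodes of $\tilde F$ and the marked nodes, all simple, normalized so that its coefficient vector has norm $1$. Then $\deg q\le d-1$. Define a polynomial $s$ of degree less than $d$ by
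$$
\frac{s(z)}{Q(z)}=\sum_{j=1}^d\frac{a_jq(x_j)}{z-x_j}=\sum_{\nu\ge0}\frac{\mu_\nu}{z^{\nu+1}},\qquad\mu_\nu=\sum_ja_jq(x_j)x_j^\nu.
$$
Since $q$ vanishes at the nodes of $\tilde F$, we have $|\mu_\nu|\le\epsilon$ for $\nu\le p-d+1$. The moduli of the coefficients of $Q$ add up to at most $2^d$. Hence $s=s_0+s_1$, where $\deg s_0\le n$ and all coefficients of $s_1$ are at most $2^d\epsilon$ in modulus.

The nodes are $c/d$-separated, so $|Q'(x_j)|\ge C^{-d}$. By Lagrange interpolation, $\max_j|q(x_j)|\ge C^{-d}$. As $s(x_j)=a_jq(x_j)Q'(x_j)$, we get $\max_{[-1,1]}|s|\ge C^{-d}$. Since $\deg s<d$, the $L^2$ norm of $s$ on any subinterval of $[-1,1]$ of fixed length is then at least $C^{-d}$ as well.

\smallskip

Now pass to the variable of Lemma \ref{lem.weight}, keeping the names of the polynomials, and let $f=ws$. On $[-c_0d,c_0d]$ we have $w\ge C^{-d}$. Therefore
$$\|f\|_2\ge C^{-d},\qquad\|ws_1\|_2+\|(ws_1)'\|_2\le C^d\epsilon.$$
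Applying Lemma \ref{lem.bern}(b) to $ws_0$, we obtain for large $C_2$
$$\|f'\|_2\le C_3\lambda^{-1}\|f\|_2+C^d\epsilon\le2C_3\lambda^{-1}\|f\|_2.$$
Thus $LT\|f'\|_2\le\theta\|f\|_2$. The function $f$ vanishes at the marked nodes and at the auxiliary nodes, so it has a zero in every atypical window. By Lemma \ref{lem.obstruction}, $\Cc f=q_s/Q$ has a nonreal zero. But by \eqref{eq.dual}, $q_s$ is a nonzero constant multiple of $q$, whose zeros are all real. This contradiction proves the theorem.
\end{proof}

Together, the two theorems answer the first question of Problem \ref{prob} in our range.

\begin{corollary}\label{cor.threshold}
Let $F$ be a random regular signal and $1\le k\le\varepsilon_0d$. With probability at least $1-2/d$,
$$2l-C\Delta\le p_l(F)\le2l-c\Delta.$$
For $2d-c_1\Delta\le p\le2l-1$,
$$\Prob(F\in\Sigma_{d,l,p})=\exp\Bigl(-\Theta\bigl(k\sqrt{d/(2d-p)}\bigr)\Bigr).$$
In particular, $\Prob(F\in\Sigma_{d,l,2l-1})=\exp(-\Theta(\sqrt{kd}))$.
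\end{corollary}

\begin{proof}
Put $p'=\lceil2d-c_1\Delta\rceil$ and $p''=\lfloor2d-C_1\Delta\rfloor$. If $\varepsilon_0$ is small, then $k/\Delta$ and $\Delta/d$ are small. So $p''\ge0$ and $p'\le2l-c_1\Delta/2\le2l-1$, and similarly $p''\le 2l-1$. By Theorems \ref{thm.fit}(II) and \ref{thm.lower},
\begin{equation}\label{eq.event}
F\in\Sigma_{d,l,p''}\quad\text{and}\quad E_{l,p'}(F)>e^{-C_2d},
\end{equation}
except with probability at most $e^{-\sqrt{kd}}+(k/d)^k\le2/d$. This gives the first claim. The others follow from Theorems \ref{thm.fit}(I) and \ref{thm.lower}.
\end{proof}

Finally, we return to clusters.

\begin{corollary}\label{cor.cluster}
Let $F$ be a random regular signal and $1\le k\le\varepsilon_0d$. With probability at least $1-2/d$, for all $0<h\le1$,
$$
e^{-C_2d}\,h^{2l-c\Delta}\le E_{l,2d-2}(F_h)\le C_F\,h^{2l-C\Delta},
$$
where $C_F$ depends on $F$ and $l$ but not on $h$. In particular, with this probability the infimum of the exponents which can replace $2d-2$ in \eqref{eq.GY}, with a positive constant independent of $h$, is $2d-\Theta(d/\log^2d)$.
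\end{corollary}

\begin{proof}
Assume \eqref{eq.event}. For every signal $\tilde F$,
$$m_\nu(F_h)-m_\nu(\tilde F_h)=h^\nu\bigl(m_\nu(F)-m_\nu(\tilde F)\bigr).$$
Hence $E_{l,2d-2}(F_h)\ge h^{p'}E_{l,p'}(F)$. Taking for $\tilde F$ a signal which fits the moments up to order $p''$ gives $E_{l,2d-2}(F_h)\le C_Fh^{p''+1}$.
\end{proof}

\noindent{\bf Remark 1.} The probability bounds are uniform in the moduli $|a_j|$. By conditioning, they hold for any independent symmetric amplitudes with $\gamma\le|a_j|\le1$. For $\gamma<1$ and the uniform distribution, Corollary \ref{cor.threshold} estimates the relative volume of the fibre of $\Sigma_{d,l,p}$ over the given nodes within the set of regular amplitude vectors.

\medskip

\noindent{\bf Remark 2.} The gain in Corollary \ref{cor.cluster} comes from the reality of the nodes of $\tilde F$. If the Hankel matrix $(m_{i+j}(F))_{0\le i,j<l}$ is nonsingular, then $m_0,\dots,m_{2l-1}$ extend to a sequence satisfying a linear recurrence of order $l$. After scaling, this gives a Hankel matrix of rank $l$ within $O(h^{2l})$ of that of $F_h$. For such signals, no argument which uses only the rank of the Hankel matrix of $\tilde F$ can give an exponent below $2l$.

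\medskip

\noindent{\bf Remark 3.} We have determined the order of $2l-p_l(F)$, but not an asymptotic constant. The lower bound does not cover $l<(1-\varepsilon_0)d$, where $ws$ need no longer vary slowly from node to node. The proofs also use the nondegenerate maximum of $U$, and we make no claim for arbitrary separated nodes.

\end{document}
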